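# Almost Polynomially Tight Inapproximability of Concave Thiele Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A Thiele rule with non-increasing weights $\mathbf w$ selects $k$ candidates so as to maximize the total utility of the voters. When the weights tend to zero, its approximation threshold is known to be a constant $\alpha_{\mathbf w}$: achieving $\alpha_{\mathbf w}+\epsilon$ is NP-hard for every fixed $\epsilon>0$. We make $\epsilon$ almost polynomially small. For every non-constant non-increasing $\mathbf w$ and every constant $\beta<1$, it is NP-hard to achieve the ratio $\alpha_{\mathbf w}+2^{-(\log N)^{\beta}}$, where $N$ is the number of voters plus candidates. This covers Proportional Approval Voting and Max $k$-Coverage. The additive term becomes $N^{-1/(\log\log N)^{O(1)}}$ if NP has no quasi-polynomial time algorithms, and $N^{-\Omega(1)}$ if the Sliding Scale Conjecture holds and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. On the other hand, $\alpha_{\mathbf w}+\Omega(1/N)$ is achievable in polynomial time. Our reduction avoids Label Cover. It generates ballots by a branching process, which lets it start from PCPs with more than two queries.

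## 1 Introduction

We study how sharp the approximation threshold of a Thiele rule is. These rules elect a committee from approval ballots. They include Proportional Approval Voting (PAV) and Approval Chamberlin–Courant, which is the Max $k$-Coverage problem.

**Thiele rules.** Fix a non-negative non-increasing sequence $\mathbf w=(w_1,w_2,\dots)$ with $w_1=1$. A voter who approves $l$ members of the committee has utility $\varphi(l)=w_1+\dots+w_l$. The problem $\mathbf w$-THIELE asks for a committee of size $k$ with the largest total utility. It is trivial for constant $\mathbf w$. For other sequences, the relevant quantity is the *Poisson concavity ratio*

$$\alpha_{\mathbf w}=\min_{l\in\{1,2,\dots\}}\frac{\mathbb E[\varphi(\mathrm{Poi}(l))]}{\varphi(l)}. \tag{1}$$

It equals $1-1/e$ for Max $k$-Coverage, where $\mathbf w=(1,0,0,\dots)$, and $0.7965\ldots$ for PAV, where $w_i=1/i$.

**Related works.** Feige [1998] proved that Max $k$-Coverage is NP-hard to approximate within $1-1/e+\epsilon$. Dudycz, Manurangsi, Marcinkowski and Sornat [2020] treated geometrically dominant sequences, those with $w_iw_{i+2}\ge w_{i+1}^2$, that tend to zero. Their main theorem gives an $\alpha_{\mathbf w}$-approximation, NP-hardness of $\alpha_{\mathbf w}+\epsilon$, and a parameterized lower bound under Gap-ETH. For these sequences the minimum in (1) is attained at $l=1$.

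Barman, Fawzi and Fermé [2021] introduced (1). They extended the algorithm to all non-increasing sequences, and the hardness to those that tend to zero. Later work gives faster algorithms [Fahrbach et al., 2026], and better ratios for coverage when $k$ is a constant fraction of the number of candidates [Filmus et al., 2024].

In the hardness results of Feige, Dudycz et al. and Barman et al., $\epsilon$ is a constant. The reductions start from Label Cover, a two-query PCP, whose soundness error limits how small $\epsilon$ can be. On inputs of size $L$, the polynomial-size Label Cover instances of Dinur and Steurer [2014] have error $(\log L)^{-c}$ for any constant $c$. Error $2^{-(\log L)^\beta}$ for every $\beta<1$ is known with a larger constant number of queries [Dinur et al., 2011]. To our knowledge, it is not known with two queries for $\beta$ close to one.

**Our contribution.** We show that PCPs with more queries already give the exact threshold. Let $N=n+m$, where $n$ is the number of voters and $m$ is the number of candidates.

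**Theorem 1.** *Let $\mathbf w$ be a fixed non-constant, non-increasing, non-negative sequence of rationals, with $w_1=1$ and $w_i$ computable in time $\mathrm{poly}(i)$. The following hold for $\mathbf w$-THIELE.*

*(a) For every constant $\beta\in(0,1)$, it is NP-hard to achieve the ratio $\alpha_{\mathbf w}+2^{-(\log N)^\beta}$.*

*(b) For some constant $c$, no polynomial time algorithm achieves $\alpha_{\mathbf w}+N^{-1/(\log\log N)^{c}}$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(L^{(\log\log L)^{O(1)}})$.*

*(c) If the Sliding Scale Conjecture holds and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, then for some constant $c>0$ no polynomial time algorithm achieves $\alpha_{\mathbf w}+N^{-c}$.*

*(d) For some constant $\kappa>0$, a polynomial time algorithm achieves $\alpha_{\mathbf w}+\kappa/m$.*

Part (a) is the main result. As far as we know, it is new even for Max $k$-Coverage. Part (d) is a routine sharpening of the known algorithm. We include it because it shows that hardness cannot extend below an inverse polynomial term unless $\mathsf P=\mathsf{NP}$. We do not address the parameterized lower bound.

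The reduction takes a PCP with $Q$ queries and grows each ballot as a random forest in $r$ rounds. A single round is a form of Feige's gadget, applied to the game that compares a constraint with one of its variables. One round is not enough, since a committee that cheats on one variable per constraint is caught with probability only $1/Q$.

With several rounds, cheating also has a cost: it concentrates approved winners on the same voters, which concavity penalizes. Up to negligible terms, we bound the gain over the Poisson value by $O((1-1/Q)^{r-1}\Phi)$ and the cost from below by $\Omega(\Phi/Q^2)$, for the *same* quantity $\Phi$. After $O(Q\log Q)$ rounds the cost cancels the gain. The number of rounds therefore does not depend on $\epsilon$, which keeps the reduction polynomial for constant $Q$.

**Applications.** The lower bounds pass to every problem that contains $\mathbf w$-THIELE, such as OWA-Winner [Skowron et al., 2016] and the versions with a knapsack or matroid constraint. For Max $k$-Coverage they hold even when $k$ of the sets are promised to partition the universe.

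**Organisation of the paper.** Section 2 fixes notation. Section 3 proves part (d) of Theorem 1, and Section 4 proves parts (a)–(c).

## 2 Preliminaries

An election has a set $V$ of $n$ voters, a set $C$ of $m$ candidates, and a ballot $A_v\subseteq C$ for each voter. A committee is a set $W\subseteq C$ of size $k$, and its score is $\mathrm{scr}(W)=\sum_{v}\varphi(|A_v\cap W|)$. Throughout, $\mathbf w$ is as in Theorem 1, hidden constants may depend on $\mathbf w$, and $\mathbb N$ contains $0$.

Extend $\varphi$ linearly between integers. It is concave and non-decreasing, and $0\le\varphi(x)\le x$. Put $g(\lambda)=\mathbb E[\varphi(\mathrm{Poi}(\lambda))]$.

Since $\mathbf w$ is non-constant, $g(1)<1=\varphi(1)$. The inequality $\varphi(x)\ge\varphi(l)(1-|x-l|/l)$ gives $g(l)/\varphi(l)\ge1-1/\sqrt l$. Hence the minimum in (1) exists and is less than one. We fix an integer $j\ge 1$ that attains it, so that

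$$g(j)=\alpha_{\mathbf w}\,\varphi(j).$$

For $\mathbb N$-valued random variables $R$ and $Y$, define

$$D(R)=\mathbb E[w_{R+1}-w_{R+2}],\qquad \mathrm{exc}(Y)=\mathbb E[(Y-1)_+]=\mathbb E[Y]-1+\mathbb P[Y=0].$$

Differentiating gives $g'(\lambda)=\mathbb E[w_{\mathrm{Poi}(\lambda)+1}]$ and $g''(\lambda)=-D(\mathrm{Poi}(\lambda))<0$ for $\lambda>0$. We also use

$$\xi(p)=\mathrm{exc}(\mathrm{Poi}(p))=p-1+e^{-p},\qquad \omega(p)=\min\{p^2,1\}.$$

On $[0,\infty)$ the function $\xi$ is convex and increasing, $\xi(p)\le p^2$, and $\omega(p)\le p$. For $p\le1$ we have $\xi(p)\ge p^2/3$.

**Lemma 2.** *(i) If $R,Y$ are independent, $\mathbb N$-valued and have finite means, then*

$$-\mathrm{exc}(Y)\ \le\ \mathbb E[\varphi(R+Y)]-\mathbb E[\varphi(R)]-\mathbb E[Y]\,\mathbb E[w_{R+1}]\ \le\ -D(R)\,\mathrm{exc}(Y).$$

*(ii) For every $\Lambda>0$ there is $d(\Lambda)>0$ with the following property. Let $R$ be a sum of independent $\mathbb N$-valued variables, with $\mathbb E[R]\le\Lambda$. If one summand is Poisson with mean at least $1/8$ and the others have means at most $1/2$, then $D(R)\ge d(\Lambda)$.*

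*Proof.* (i) We have $\varphi(R+Y)-\varphi(R)-Yw_{R+1}=-\sum_{i=2}^{Y}(w_{R+1}-w_{R+i})$. The sum has $(Y-1)_+$ terms, each between $w_{R+1}-w_{R+2}$ and $1$.

(ii) Choose $s\in\mathbb N$ with $w_{s+1}>w_{s+2}$. A summand of mean $p\le1/2$ vanishes with probability at least $1-p\ge e^{-2p}$. Thus $\mathbb P[R=s]\ge e^{-2\Lambda}8^{-s}/s!$. Finally, $D(R)\ge(w_{s+1}-w_{s+2})\,\mathbb P[R=s]$. $\square$

## 3 Approximation Algorithm

The algorithm is that of Dudycz et al. [2020] and Barman et al. [2021, Section 2]. It solves the linear program

$$\max\Big\{\sum_v\varphi\Big(\sum_{c\in A_v}y_c\Big)\ :\ y\in[0,1]^C,\ \sum_c y_c=k\Big\}$$

and applies pipage rounding [Ageev and Sviridenko, 2004]. In polynomial time it returns a committee of score at least $\sum_v\mathbb E[\varphi(\sum_{c\in A_v}\mathrm{Ber}(y_c))]$, where the Bernoulli variables are independent. It suffices to show that a voter with $\tau=\sum_{c\in A_v}y_c$ contributes at least $(\alpha_{\mathbf w}+\kappa/m)\varphi(\tau)$ to this sum.

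Choose an integer $J\ge 1$ such that $g(l)/\varphi(l)\ge(1+\alpha_{\mathbf w})/2$ for all $l>J$. We may assume $m\ge2J$, since smaller instances can be solved exactly.

### Step 1: Reducing to Integer Means

Among sums of $m$ independent Bernoulli variables with a given mean, the binomial minimizes the expectation of every concave function [Hoeffding, 1956]. So the voter contributes at least $h(\tau)=\mathbb E[\varphi(\mathrm{Bin}(m,\tau/m))]$. The function $h$ is concave, being the Bernstein polynomial of a concave sequence. Since $\varphi$ is linear between integers and $h(0)=0$, it is enough to treat $\tau=l\in\{1,\dots,m\}$.

### Step 2: The Gain over Poisson

Replace the $m$ summands $\mathrm{Ber}(l/m)$ by $\mathrm{Poi}(l/m)$, one at a time. By Lemma 2(i), each replacement lowers the expectation by at least $D(R)\,\xi(l/m)\ge D(R)/(3m^2)$, where $R$ is the sum of the other variables. In particular $h(l)\ge g(l)$, which handles $l>J$.

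For $l\le J$, Lemma 2(ii) gives $D(R)\ge d(J)$ in each of the last $\lfloor m/2\rfloor\ge m/3$ replacements. Hence $h(l)\ge g(l)+d(J)/(9m)$. As $\varphi(l)\le J$, Theorem 1(d) follows with $\kappa=\min\{d(J)/(9J),\,(1-\alpha_{\mathbf w})/2\}$.

## 4 Hardness of Approximation

We reduce from constraint satisfaction problems of arbitrary arity.

**Definition 3.** A *$Q$-CSP* $\Psi$, with $Q\ge2$, has a set of variables, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a finite set $U$ indexing its constraints. Constraint $u$ has variables $x_{u,1},\dots,x_{u,Q}$ and a non-empty set $P_u$ of accepted assignments $b:\{x_{u,1},\dots,x_{u,Q}\}\to\Sigma$. The *value* $\mathrm{val}(\Psi)$ is the largest fraction of constraints satisfied by one global assignment. The set of *occurrences* of a variable $x$ is $\mathrm{Occ}(x)=\{(u,i):x_{u,i}=x\}$, which we assume is non-empty.

A PCP verifier gives such an instance, with one constraint for each random string. If some $P_u$ is empty, the input can be rejected at once. We say that SAT *reduces to $Q$-CSP with error $\delta$* if formulas of size $L$ can be mapped, in time $\mathrm{poly}(L,|\Sigma|^Q)$, to $Q$-CSPs with $|U|\le\mathrm{poly}(L)$, so that satisfiable formulas get value $1$ and all others get value at most $\delta$.

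**Theorem 4** (Dinur et al. [2011]; see also Dinur et al. [2015, Theorem 1.5]). *For every constant $\beta\in(0,1)$, SAT reduces to $Q$-CSP with error $\delta=2^{-(\log L)^\beta}$, where $Q$ is a constant and $|\Sigma|\le\mathrm{poly}(1/\delta)$.*

**Theorem 5** (Dinur et al. [2015, Theorem 1.4]). *SAT reduces to $Q$-CSP with error $L^{-\Omega(1)}$, where $Q=(\log\log L)^{O(1)}$ and $|\Sigma|\le\mathrm{poly}(L)$.*

The *Sliding Scale Conjecture* [Bellare et al., 1993], in the form we use, says that Theorem 5 holds with constant $Q$.

Our reduction has the following properties.

**Theorem 6.** *There is a deterministic algorithm that takes a $Q$-CSP $\Psi$ and a power of two $\eta\le1/2$, and outputs an election and a committee size. With $r=O(Q\log Q)$ and $\ell=rQ\log|\Sigma|+\log(1/\eta)$, the following hold.*

- *(Completeness) If $\mathrm{val}(\Psi)=1$, there is a committee of which every voter approves exactly $j$ members. Its score is $\varphi(j)\,n$.*
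- *(Soundness) If $\mathrm{val}(\Psi)\le\eta^{2Q+3}$, every committee has score at most $(\alpha_{\mathbf w}+O(r\eta))\,\varphi(j)\,n$.*
- *(Size bound) The running time and $N$ are at most $\big(|U|\cdot2^{\ell\log^2\ell}\big)^{O(r)}$.*

*There is also a randomized version with running time $(|U||\Sigma|^Q)^{O(r)}\eta^{-O(1)}$. Its completeness always holds, and its soundness holds with probability at least $1/2$.*

*Proof of Theorem 1(a)–(c).* Start from a CSP with error $\delta$, and let $\eta$ be the least power of two that is at least $\delta^{1/(2Q+3)}$. We check in each case that $r\eta=o(\epsilon)$, where $\epsilon$ is the additive term in the statement. An $(\alpha_{\mathbf w}+\epsilon)$-approximation then decides SAT: compare the score of its output with $(\alpha_{\mathbf w}+\epsilon/2)\varphi(j)n$. The series for $g(j)$ gives this threshold to the required precision.

(a) Use Theorem 4 with some $\beta'\in(\beta,1)$. Then $r=O(1)$ and $\ell=O((\log L)^{\beta'})$, so the reduction takes polynomial time. Since $\log N=O(\log L)$, we get $r\eta=2^{-\Omega((\log L)^{\beta'})}=o(2^{-(\log N)^\beta})$.

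(b) Use Theorem 5. The running time and $N$ are at most $L^{(\log\log L)^{O(1)}}$, and $r\eta\le L^{-1/(\log\log L)^{O(1)}}$. This is $o(N^{-1/(\log\log N)^c})$ for a large enough constant $c$.

(c) Use the conjecture and the randomized version. The running time and $N$ are polynomial in $L$, and $r\eta=L^{-\Omega(1)}$. This is $o(N^{-c})$ for a small enough constant $c>0$. $\square$

It remains to prove Theorem 6. Section 4.1 provides two tools, and Section 4.2 gives the construction and its analysis.

### 4.1 Auxiliary Lemmas

The first tool compares an independent sum with a Poisson variable by the classical method of replacing one summand at a time. We need the negative term in the bound, which charges summands for taking values above one. Let

$$T(\lambda)=g(j)+g'(j)(\lambda-j)$$

be the tangent to $g$ at $j$. By concavity, $T\ge g\ge0$ on $[0,\infty)$.

**Lemma 7.** *There are constants $\gamma_+\ge1\ge\gamma_->0$, depending only on $\mathbf w$, such that every finite family of independent $\mathbb N$-valued variables $Y_i$ with finite means $p_i$ satisfies*

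$$\mathbb E\Big[\varphi\Big(\sum_iY_i\Big)\Big]\le T\Big(\sum_ip_i\Big)+\gamma_+\sum_i\omega(p_i)-\gamma_-\sum_i\mathrm{exc}(Y_i).$$

*Proof.* Write $\Lambda=\sum_ip_i$ and $H=\sum_i\mathrm{exc}(Y_i)$, and note that $H\le\Lambda$.

Let $w_\infty=\lim_iw_i$ and $c_0=(g'(j)-w_\infty)/2$. This is positive because $w_1>w_\infty$. Since $\varphi(\lambda)/\lambda\to w_\infty$, there is $\Lambda_0\ge1$ such that $\varphi(\lambda)\le T(\lambda)-c_0\lambda$ for all $\lambda\ge\Lambda_0$.

Let $c_1=T(1/2)-g(1/2)$. As $g$ is strictly concave and $j\ge1$, we have $T-g\ge c_1>0$ on $[0,1/2]$. Set

$$\gamma_+=128\Lambda_0,\qquad\gamma_-=\min\{1,\ c_0,\ c_1,\ d(\Lambda_0)/2\}.$$

If $\Lambda\ge\Lambda_0$, Jensen's inequality bounds the left side by $\varphi(\Lambda)\le T(\Lambda)-c_0H$.

If $\Lambda<\Lambda_0$ and some $p_i\ge1/8$, the left side is at most $\Lambda_0$. The right side is at least $\gamma_+/64-\Lambda_0=\Lambda_0$.

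Now suppose $\Lambda<\Lambda_0$ and all $p_i<1/8$. Replace the $Y_i$ by independent variables $\mathrm{Poi}(p_i)$, one at a time. Let $R_i$ be the sum of the other variables when $Y_i$ is replaced. Apply the upper bound of Lemma 2(i) to $Y_i$ and the lower bound to $\mathrm{Poi}(p_i)$. For any order of replacement, this gives

$$\mathbb E\Big[\varphi\Big(\sum_iY_i\Big)\Big]\le g(\Lambda)+\sum_i\omega(p_i)-\sum_iD(R_i)\,\mathrm{exc}(Y_i). \tag{2}$$

If $\Lambda\le1/2$, the claim follows from $g(\Lambda)\le T(\Lambda)-c_1\le T(\Lambda)-c_1H$.

If $\Lambda>1/2$, split the indices greedily into two groups, each of total mean at least $1/8$. One group accounts for at least half of $H$, and we replace that group last. For each $i$ in it, the variables already replaced add up to a Poisson variable of mean at least $1/8$. Lemma 2(ii) gives $D(R_i)\ge d(\Lambda_0)$. The last sum in (2) is then at least $d(\Lambda_0)H/2\ge\gamma_-H$. $\square$

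The second tool turns a distribution of ballots into a short list of voters. It uses the following generator.

**Theorem 8** (Gopalan, Kane and Meka [2015, Theorem 1.1]). *There is an explicit generator with outputs in $[\Delta]^B$ and seed length $O(\log(\Delta B/\lambda)\,(\log\log(\Delta B/\lambda))^2)$ with the following property. For all functions $F_1,\dots,F_B$ from $[\Delta]$ to the complex unit disk, the expectations of $\prod_iF_i(z_i)$ under the generator and under uniform $z\in[\Delta]^B$ differ by at most $\lambda$.*

A *pool* is a non-empty list of subsets of $C$, identified with the uniform distribution on its entries. The *distance* between two random subsets $A,A'$ of $C$ is the maximum, over $W\subseteq C$, of the total variation distance between $|A\cap W|$ and $|A'\cap W|$.

**Lemma 9.** *For every integer $B\ge2$ and every $\zeta\in(0,1/2]$ there is an integer $K=2^{O(\log(B/\zeta)(\log\log(B/\zeta))^2)}$ with the following property. Suppose we are given an integer $M$ and at most $B$ pools, each of length at most $M$, that use pairwise disjoint sets of candidates. Suppose every union of one entry from each pool has size at most $B$. Then in time $\mathrm{poly}(M,K,|C|)$ we can compute a pool of exactly $MK$ such unions, at distance at most $\zeta$ from the union of independent draws.*

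*Proof.* Add pools containing only $\emptyset$ until there are $B$ pools. Repeat each pool cyclically up to length $M'=M\lceil3B/\zeta\rceil$. The total error from this is at most $BM/M'\le\zeta/3$.

Let $\lambda=\zeta/(3B(B+1))$. A power of an explicit constant-degree expander gives a $\Delta$-regular multigraph on $[M']$ whose non-trivial normalized eigenvalues have absolute value at most $\lambda$. Here $\Delta=\lambda^{-O(1)}$ depends only on $\lambda$. Choose a uniform vertex $y$ and a uniform $z\in[\Delta]^B$. From pool $i$, take the entry indexed by the $z_i$-th neighbour of $y$.

Fix $W$. For each pool and each $s\in\{0,\dots,B\}$, consider the entries that meet $W$ in exactly $s$ elements. By the eigenvalue bound, their density among the neighbours of $y$ differs from their density in $[M']$ by at most $\lambda$ on average over $y$. Given $y$, the $B$ draws are independent. So this step adds error at most $B(B+1)\lambda=\zeta/3$.

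Finally, take $z$ from the generator of Theorem 8. For fixed $y$, the size of the intersection with $W$ is a sum of functions of the individual $z_i$, and it lies in $\{0,\dots,B\}$. Every character modulo $B+1$ of this sum is a product as in Theorem 8. By Fourier inversion, the probability of each value changes by at most $\lambda$. This adds error at most $(B+1)\lambda\le\zeta/3$.

The output has one entry for each vertex $y$ and each seed. Thus $K$ is $\lceil3B/\zeta\rceil$ times the number of seeds. $\square$

### 4.2 The Reduction and Proof of Theorem 6

With $\gamma_+,\gamma_-$ from Lemma 7, set

$$r=1+\big\lceil Q\ln(12Q^2\gamma_+/\gamma_-)\big\rceil,\qquad S=|\Sigma|^Q,\qquad B=jS^r.$$

This choice ensures that

$$\gamma_+(1-1/Q)^{r-1}\le\frac{\gamma_-}{12Q^2}. \tag{3}$$

A *transcript of length $t$* is a sequence $\pi=(\iota;u_1,b_1,\dots,u_t,b_t)$ with $\iota\in[j]$, $u_i\in U$ and $b_i\in P_{u_i}$. We write $|\pi|=t$. The candidates are the transcripts of length $r$, and the committee size is $k=j|U|^r$.

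We first describe a random ballot. At the end we replace its distribution by a list of voters.

Grow a forest whose roots are the $j$ transcripts of length $0$. Each transcript $\pi$ in the forest with $|\pi|<r$ is expanded as follows, with all random choices independent.

1. Draw $(u_0,i_0)$ uniformly from $U\times[Q]$ and let $x=x_{u_0,i_0}$. The only child of $\pi$ is the node $(\pi,x)$.
2. The node $(\pi,x)$ has a child $(\pi,x,a)$ for every $a\in\Sigma$.
3. Each node $(\pi,x,a)$ draws its own uniform $(u,i)\in\mathrm{Occ}(x)$. Its children are the transcripts $(\pi,u,b)$ with $b\in P_u$ and $b(x)=a$.

The ballot $A$ is the set of transcripts of length $r$ in the forest. No transcript appears twice. Each expansion produces at most $S$ transcripts, so $|A|\le B$.

When $\pi$ is expanded, every variable $x$ and every pair $(u,b)$ with $b\in P_u$ satisfy

$$\mathbb P[\,x\text{ is drawn and }(\pi,u,b)\text{ appears}\,]=\frac{|\mathrm{Occ}(x)|}{Q|U|}\cdot\frac{|\{i:x_{u,i}=x\}|}{|\mathrm{Occ}(x)|}=\frac{|\{i:x_{u,i}=x\}|}{Q|U|}. \tag{4}$$

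In that event, the parent of $(\pi,u,b)$ is $(\pi,x,b(x))$. Summing (4) over $x$ gives $1/|U|$. So every transcript of length $t$ appears in the forest with probability $|U|^{-t}$.

**Completeness.** Let $\sigma$ satisfy $\Psi$. Call a transcript *honest* if each $b_i$ in it agrees with $\sigma$. There are exactly $k$ honest candidates, and we let $W$ consist of them.

Expanding an honest transcript produces exactly one honest transcript, namely the one below $(\pi,x,\sigma(x))$. Expanding any other transcript produces none. Hence $|A\cap W|=j$ for every possible ballot.

**Soundness.** Suppose $\mathrm{val}(\Psi)\le\eta^{2Q+3}$, and fix a committee $W$. We will prove that

$$\mathbb E[\varphi(|A\cap W|)]\le g(j)+O(r\eta). \tag{5}$$

For any possible node $\nu$, let $Y_\nu$ be the number of members of $W$ in the subtree grown from $\nu$. Its distribution depends only on $\nu$. Let $f(\nu)$ be the mean of this distribution. For a transcript $\pi$,

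$$|U|^{-|\pi|}f(\pi)=|U|^{-r}\,\big|\{c\in W: c\text{ extends }\pi\}\big|. \tag{6}$$

In particular, $\sum_{|\pi|=t}|U|^{-t}f(\pi)=j$ for every $t\le r$.

Call $\nu$ *moderate* if $\eta\le f(\nu)\le1/\eta$. For $|\pi|<r$ and a variable $x$, define the list

$$\Gamma_\pi(x)=\{a\in\Sigma:\ (\pi,x)\text{ and }(\pi,x,a)\text{ are both moderate}\}.$$

Since $f(\pi,x)=\sum_af(\pi,x,a)$, we have $|\Gamma_\pi(x)|\le\eta^{-2}$. A pair $(u,b)$ with $b\in P_u$ is *$\pi$-listed* if $b(x_{u,i})\in\Gamma_\pi(x_{u,i})$ for all $i\in[Q]$. The soundness of $\Psi$ enters only through the next statement.

**Proposition 10.** *For every transcript $\pi$ with $|\pi|<r$, at most $\eta^3|U|$ pairs are $\pi$-listed.*

*Proof.* Assign to each variable $x$ an independent uniform element of $\Gamma_\pi(x)$, or an arbitrary symbol if the list is empty. For each $\pi$-listed pair $(u,b)$, this assignment agrees with $b$ with probability at least $\eta^{2Q}$. For fixed $u$ these events are disjoint, and each implies that $u$ is satisfied. So $\eta^{2Q}$ times the number of $\pi$-listed pairs is at most $\mathrm{val}(\Psi)|U|\le\eta^{2Q+3}|U|$. $\square$

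Reveal the forest from the roots. Stop each branch at its first node that is non-moderate or is a transcript of length $r-1$. Let $\mathcal F$ be the random set of nodes at which we stop.

Every transcript of length $r-1$ in the forest lies at or below exactly one node of $\mathcal F$. Therefore $|A\cap W|=\sum_{\nu\in\mathcal F}Y_\nu$. Given the revealed part, the $Y_\nu$ with $\nu\in\mathcal F$ are independent and have their original distributions. It follows that $\mathbb E\sum_{\nu\in\mathcal F}f(\nu)=\mathbb E|A\cap W|=j$.

Apply Lemma 7 conditionally on the revealed part, and take expectations. Since $T$ is affine and $T(j)=g(j)$,

$$\mathbb E[\varphi(|A\cap W|)]\le g(j)+\gamma_+\,\mathbb E\sum_{\nu\in\mathcal F}\omega(f(\nu))-\gamma_-\,\mathbb E\sum_{\nu\in\mathcal F}\mathrm{exc}(Y_\nu). \tag{7}$$

We compare both sums with

$$\Phi=\sum_{|\pi|=r-1}|U|^{-(r-1)}\,\omega(f(\pi)).$$

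**Proposition 11.** $\ \mathbb E\sum_{\nu\in\mathcal F}\omega(f(\nu))\le(1-1/Q)^{r-1}\Phi+rj\eta$.

*Proof.* A non-moderate node satisfies $\omega(f(\nu))\le\eta f(\nu)$. Such nodes contribute at most $j\eta$ in expectation.

Every other node of $\mathcal F$ is a transcript $\pi$ of length $r-1$, reached by a path on which all nodes are moderate. In particular its prefixes $\pi_0,\dots,\pi_{r-1}=\pi$ are moderate. We divide the transcripts with moderate prefixes into two classes.

In the first class, $(u_t,b_t)$ is not $\pi_{t-1}$-listed for any $t\in[r-1]$. For the path to be moderate, the variable $x$ drawn at $\pi_{t-1}$ must satisfy $b_t(x)\in\Gamma_{\pi_{t-1}}(x)$. This excludes at least one of the $Q$ positions of $u_t$. By (4),

$$\mathbb P[\pi\in\mathcal F]\le\Big(\frac{1-1/Q}{|U|}\Big)^{r-1}.$$

So the first class contributes at most $(1-1/Q)^{r-1}\Phi$.

In the second class, $(u_t,b_t)$ is $\pi_{t-1}$-listed for some $t\in[r-1]$. Fix $t$. We use $\mathbb P[\pi\in\mathcal F]\le|U|^{-(r-1)}$ and $\omega(f(\pi))\le f(\pi)$, and sum over the extensions of $\pi_t$ by (6). The contribution is at most

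$$\sum_{\substack{|\rho|=t-1\\ \rho\text{ moderate}}}\ \sum_{\substack{(u,b)\ \rho\text{-listed}\\ (\rho,u,b)\text{ moderate}}}|U|^{-t}f(\rho,u,b).$$

By Proposition 10, the inner sum is at most

$$\eta^3|U|\cdot|U|^{-t}\eta^{-1}=\eta^2|U|^{-(t-1)}\le\eta\,|U|^{-(t-1)}f(\rho).$$

By (6), the double sum is at most $j\eta$. Summing over the $r-1$ values of $t$ finishes the proof. $\square$

**Proposition 12.** $\ \mathbb E\sum_{\nu\in\mathcal F}\mathrm{exc}(Y_\nu)\ge\Phi/(12Q^2)-j\eta$.

*Proof.* The function $y\mapsto(y-1)_+$ is superadditive on $\mathbb N$. Hence $\sum_{\nu\in\mathcal F}(Y_\nu-1)_+$ is at least the sum of $(Y_\pi-1)_+$ over the transcripts $\pi$ of length $r-1$ in the forest. Taking expectations,

$$\mathbb E\sum_{\nu\in\mathcal F}\mathrm{exc}(Y_\nu)\ge\sum_{|\pi|=r-1}|U|^{-(r-1)}\,\mathrm{exc}(Y_\pi).$$

By (6), it suffices to show that every $\pi$ of length $r-1$, with $p=f(\pi)$, satisfies

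$$\mathrm{exc}(Y_\pi)\ge\frac{\omega(p)}{12Q^2}-\eta p. \tag{8}$$

If $p<\eta$, the right side is at most $0$. If $p\ge2$, then $\mathrm{exc}(Y_\pi)\ge p-1\ge1$. So assume $\eta\le p<2$.

Exactly $p|U|$ pairs $(u,b)$ have $(\pi,u,b)\in W$. Since $\eta^3\le p/2$, Proposition 10 shows that at least $p|U|/2$ of them are not $\pi$-listed. Let $x$ be the variable drawn at $\pi$, and put $q(x)=\sum_{a\notin\Gamma_\pi(x)}f(\pi,x,a)$. By (4),

$$p\ \ge\ \mathbb E[q(x)]=\sum_{(\pi,u,b)\in W}\frac{|\{i:\ b(x_{u,i})\notin\Gamma_\pi(x_{u,i})\}|}{Q|U|}\ \ge\ \frac p{2Q}. \tag{9}$$

Condition on $x$, and let $Z=\sum_{a\notin\Gamma_\pi(x)}Y_{(\pi,x,a)}$. This is a sum of independent variables with total mean $q=q(x)$, and $Z\le Y_\pi$. We claim that

$$\mathbb P[Z=0]\ge e^{-q}-\eta q.$$

If $f(\pi,x)>1/\eta$, the list is empty and $\eta q>1$, so the claim is trivial. Otherwise every $a\notin\Gamma_\pi(x)$ has $p_a:=f(\pi,x,a)<\eta$. Using $0\le e^{-p_a}-(1-p_a)\le p_a^2$, we get

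$$\mathbb P[Z=0]\ge\prod_{a\notin\Gamma_\pi(x)}(1-p_a)\ge e^{-q}-\sum_{a\notin\Gamma_\pi(x)}p_a^2\ge e^{-q}-\eta q.$$

The claim gives $\mathrm{exc}(Z)\ge\xi(q)-\eta q$. Now average over $x$. Jensen's inequality and (9) yield

$$\mathrm{exc}(Y_\pi)\ge\xi\Big(\frac p{2Q}\Big)-\eta p\ge\frac{p^2}{12Q^2}-\eta p,$$

where the last step uses $p/(2Q)\le1$. This proves (8). $\square$

Substitute Propositions 11 and 12 into (7). By (3), the coefficient of $\Phi$ is non-positive. Therefore

$$\mathbb E[\varphi(|A\cap W|)]\le g(j)+(\gamma_+r+\gamma_-)\,j\eta,$$

which is (5).

**Size bound.** We now produce the voters. Let $\zeta=\eta/B^2$, and take $K=2^{O(\ell\log^2\ell)}$ from Lemma 9. Working upwards, we build for every possible node a pool that approximates the set of candidates in its subtree. All transcripts of length $t$ will have pools of the same length $M_t$.

The pool of a candidate $\pi$ has the single entry $\{\pi\}$, so $M_r=1$. For $|\pi|=t<r$ we proceed as follows.

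1. For each $x$, $a$ and $(u,i)\in\mathrm{Occ}(x)$, apply Lemma 9 with $M=M_{t+1}$ to the pools of the transcripts $(\pi,u,b)$ with $b(x)=a$. Concatenate the results over $\mathrm{Occ}(x)$ to get the pool of $(\pi,x,a)$.
2. For each $x$, apply Lemma 9 with $M=Q|U|KM_{t+1}$ to the pools of $(\pi,x,a)$, $a\in\Sigma$. This gives the pool of $(\pi,x)$.
3. Concatenate the pools of $(\pi,x_{u_0,i_0})$ over $(u_0,i_0)\in U\times[Q]$ to get the pool of $\pi$.

Thus $M_t=(Q|U|K)^2M_{t+1}$. A last application of Lemma 9 combines the pools of the $j$ roots, and we create one voter for each entry of the result. In every application, the pools use disjoint sets of candidates and the unions have size at most $B$. Every entry is a possible outcome of the random process, so completeness is preserved.

Let $\theta_t$ be the largest distance between the pool of a transcript of length $t$ and the true distribution of the candidates below it. Distances add up under independent unions on disjoint sets of candidates, and mixtures do not increase them. Hence $\theta_r=0$ and

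$$\theta_t\le\zeta+|\Sigma|\big(\zeta+|\Sigma|^{Q-1}\theta_{t+1}\big)\le S(\theta_{t+1}+2\zeta).$$

It follows that $\theta_0\le4S^r\zeta$. The final pool is therefore at distance at most $\zeta+j\theta_0\le5B\zeta$ from $A$. All utilities lie in $[0,B]$, so in the soundness case (5) gives

$$\frac{\mathrm{scr}(W)}n\le g(j)+O(r\eta)+5B^2\zeta=\big(\alpha_{\mathbf w}+O(r\eta)\big)\varphi(j)$$

for every committee $W$.

We have $n=K(Q|U|K)^{2r}$ and $m\le j(S|U|)^r$, and the construction takes time polynomial in these bounds. This proves the deterministic statement.

For the randomized version, draw $n=\lceil B^2m/\eta^2\rceil$ independent ballots. Completeness holds for every outcome. By Hoeffding's inequality, the average utility of a fixed committee exceeds its expectation by more than $\eta$ with probability at most $e^{-2m}$. A union bound over at most $2^m$ committees leaves a failure probability below $1/3$. Theorem 6 follows. $\square$

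## 5 Conclusion

For the non-constant concave Thiele rules of Theorem 1, the Poisson concavity ratio cannot be exceeded by $2^{-(\log N)^\beta}$ for any constant $\beta<1$, unless $\mathsf P=\mathsf{NP}$. It can be exceeded by $\Omega(1/N)$. Two questions remain.

**Polynomially small terms.** We obtain hardness of $\alpha_{\mathbf w}+N^{-c}$ only under the Sliding Scale Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The proof uses the soundness of the PCP only in Proposition 10, which says that short lists satisfy few constraints. Can a property of this kind be established directly, with polynomial parameters?

**The right exponent.** If the best achievable additive term is polynomially small, what is its exponent? Our reduction loses a factor depending on $Q$ in the exponent, so it does not answer this question.
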